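# A Short Proof of the Error Bounds for Covariance Matrix Estimation from Correlated Sub-Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the error bounds of Zhang, Cui, and Liu for the correlated sample covariance matrix. The main tool is a scalar inequality which compares a pair of dependent sub-Gaussian variables with a pair of independent Gaussian variables. Applying it once per sample reduces the problem to one Gaussian integral. The proof needs no Hanson–Wright inequality, decoupling theorem, or $\varepsilon$-net, and it does not separate the diagonal of the correlation pattern $B$ from its other entries. A single argument gives the tail and expectation bounds, with explicit constants, for real and complex samples and arbitrary $B$. The coordinates of each sample may be dependent.

## I. Introduction

Many methods in signal processing, statistics, and finance start from an estimate of a covariance matrix. Let $x_1,\dots,x_m$ be independent copies of a centered $n$-dimensional random vector with covariance matrix $\Sigma$, and let $X=[x_1,\dots,x_m]$. For sub-Gaussian vectors, the sample covariance matrix $XX^H/m$ is close to $\Sigma$ in spectral norm once $m$ is a large multiple of $n$ [3, Theorem 4.7.1].

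When the observations are mixtures $Y=X\Lambda$ of the independent samples, the same estimator becomes

$$\hat\Sigma=\frac1m XBX^H, \tag{1}$$

where $B=\Lambda\Lambda^H$. Cui, Zhang, and Liu [2] analyzed (1) for Gaussian samples and symmetric $B$. For general $B$, bounds with extra logarithmic factors were obtained by Soloveychik [4] for Gaussian samples and by Paulin, Mackey, and Tropp [5] for bounded samples.

Zhang, Cui, and Liu [1] then gave a bound without logarithms for sub-Gaussian samples and arbitrary $B$. It says that $\|\hat\Sigma-\mathbb E\hat\Sigma\|$ is at most of order $(\sqrt n\|B\|_F+n\|B\|)\|\Sigma\|/m$. Their argument combines $\varepsilon$-nets with the Hanson–Wright inequality [6], which carries most of the difficulty. The complex case takes two further appendices.

In this paper we prove their theorem from first principles. The argument is simpler in three respects.

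- **From the Hanson–Wright inequality to one scalar lemma.** Lemma 1 follows from Taylor's formula and Jensen's inequality. It centers, decouples, and passes to Gaussian variables in one step, with the diagonal of $B$ included.
- **From several cases to one.** Real and complex samples are treated together, and $B$ is never decomposed.
- **From tail estimates to one exponential moment.** An average over the unit ball bounds an exponential moment of the spectral norm. Each conclusion then takes one line.

Section II collects the preliminaries. Section III states the concentration inequality and compares its proof with earlier ones. Section IV derives the estimation bounds, and Section V concludes. The main proof is in Appendices A and B.

We write $(\cdot)^H$ for the conjugate transpose, $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For a random variable $z$, we put $\|z\|_{L^2}=(\mathbb E|z|^2)^{1/2}$. Real vectors and matrices are regarded as complex ones.

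## II. Preliminaries

### A. Some definitions

**Definition 1** (Sub-Gaussian norm). For a complex random variable $z$ and a random vector $x\in\mathbb C^n$, let

$$\|z\|_{\psi_2}=\inf\{L>0:\ \mathbb E e^{|z|^2/L^2}\le2\},\qquad \|x\|_{\psi_2}=\sup_{w\in\mathbb C^n,\ \|w\|_2\le1}\|x^Hw\|_{\psi_2}.$$

For $L>0$, monotone convergence shows that $\|z\|_{\psi_2}\le L$ if and only if $\mathbb Ee^{|z|^2/L^2}\le2$.

**Definition 2** (Standard complex Gaussian vectors). A random vector $g\in\mathbb C^m$ is *standard complex Gaussian* if its density is $\pi^{-m}e^{-\|g\|_2^2}$. Its entries are independent and centered, with $\mathbb E|g_i|^2=1$.

**Definition 3** (The sampling models of [1]). Let $x_1,\dots,x_m$ be independent copies of a centered vector $x$ with $\Sigma=\mathbb Exx^H$ positive definite, and let $K\ge1$.

- In the *real model*, $x\in\mathbb R^n$ and $\|\langle x,y\rangle\|_{\psi_2}\le K\|\langle x,y\rangle\|_{L^2}$ for all $y\in\mathbb R^n$.
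- In the *complex model*, $x\in\mathbb C^n$, and $\tilde x=(\operatorname{Re}x,\operatorname{Im}x)$ satisfies $\|\langle\tilde x,y\rangle\|_{\psi_2}\le2K\|\langle\tilde x,y\rangle\|_{L^2}$ for all $y\in\mathbb R^{2n}$.

In either model, (1) is called a *general compound Wishart matrix*. In [1], $\operatorname{Re}x$ and $\operatorname{Im}x$ are also assumed to be i.i.d. We do not need this assumption.

### B. Some useful facts

Both facts below are standard, and we include their proofs.

**Fact 1** (Gaussian integrals). *Let $g,h\in\mathbb C^m$ be independent standard complex Gaussian vectors. For $w\in\mathbb C^m$, and for $B\in\mathbb C^{m\times m}$ with $\|B\|\le1/2$,*

$$\mathbb Ee^{2\operatorname{Re}(g^Hw)}=e^{\|w\|_2^2},\qquad \mathbb Ee^{2\operatorname{Re}(g^HBh)}\le e^{2\|B\|_F^2}.$$

*Proof.* The identity holds because $2\operatorname{Re}(g^Hw)\sim\mathcal N(0,2\|w\|_2^2)$. Let $\sigma_i$ be the singular values of $B$. The identity and the unitary invariance of $h$ give

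$$\mathbb Ee^{2\operatorname{Re}(g^HBh)}=\mathbb Ee^{\|Bh\|_2^2}=\prod_{i=1}^m\frac1{1-\sigma_i^2}\le\prod_{i=1}^m e^{2\sigma_i^2}.\qquad\blacksquare$$

**Fact 2.** *Every complex random variable satisfies $\|z\|_{\psi_2}^2\le\|\operatorname{Re}z\|_{\psi_2}^2+\|\operatorname{Im}z\|_{\psi_2}^2$.*

*Proof.* Take $\alpha>\|\operatorname{Re}z\|_{\psi_2}$ and $\beta>\|\operatorname{Im}z\|_{\psi_2}$. Then $|z|^2/(\alpha^2+\beta^2)$ is a convex combination of $(\operatorname{Re}z)^2/\alpha^2$ and $(\operatorname{Im}z)^2/\beta^2$. By convexity, its exponential has mean at most $2$. $\blacksquare$

### C. Related results

The next result is quoted only for comparison. Its case $\xi=\eta$ is the Hanson–Wright inequality [6].

**Proposition 1** (Park, Wang, and Lim [7], [8, Theorem 1]). *Let $(\xi_i,\eta_i)$, $1\le i\le m$, be independent pairs of centered real variables with sub-Gaussian norms at most $L$. There is an absolute constant $c>0$ such that, for all $B\in\mathbb R^{m\times m}$ and $t>0$,*

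$$\mathbb P\big(|\xi^TB\eta-\mathbb E\xi^TB\eta|>t\big)\le2\exp\left[-c\min\left(\frac{t^2}{L^4\|B\|_F^2},\frac t{L^2\|B\|}\right)\right].$$

**Remark 1.** The proof in [1] applies the Hanson–Wright inequality to $\operatorname{vec}(X)$. This requires independent entries, whereas Definition 3 provides only independent columns.

For example, let $x$ equal $0$ with probability $1/2$ and be drawn from $\mathcal N(0,2I_n)$ otherwise. This vector satisfies the real model with $\Sigma=I_n$ and $K=3$. Yet $\|x\|_2^2$ falls short of its mean by $n$ with probability $1/2$, so the Hanson–Wright bound fails for $x$ when $n$ is large.

The theorems of [1] are nevertheless correct. In the real case, the step can be repaired by using Proposition 1. Our proof uses only the independence of the columns.

## III. Concentration Inequalities of General Compound Wishart Matrices

We state one inequality for both fields and then specialize it to the two models.

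**Theorem 1** (Real and complex cases). *Let $x_1,\dots,x_m\in\mathbb C^n$ be independent centered random vectors with $\|x_i\|_{\psi_2}\le L$. Let $B\in\mathbb C^{m\times m}$ be any fixed matrix, and define $\hat\Sigma$ by (1). For every $\delta\ge0$, with probability at least $1-e^{-\delta}$,*

$$\|\hat\Sigma-\mathbb E\hat\Sigma\|\le2^{10}L^2\,\frac{\sqrt{n+\delta}\,\|B\|_F+(n+\delta)\|B\|}m. \tag{2}$$

*Moreover,*

$$\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|\le2^{10}L^2\,\frac{\sqrt n\,\|B\|_F+n\|B\|}m. \tag{3}$$

*Proof.* See Appendix A. $\blacksquare$

**Corollary 1** (Theorems 1 and 2 of [1]). *The bounds (2) and (3) hold with $L^2=K^2\|\Sigma\|$ in the real model, and with $L^2=4K^2\|\Sigma\|$ in the complex model.*

*Proof.* Let $w\in\mathbb C^n$ satisfy $\|w\|_2\le1$. In the real model, the real and imaginary parts of $x^Hw$ are real linear functionals of $x$. By Fact 2,

$$\|x^Hw\|_{\psi_2}^2\le K^2\,\mathbb E|x^Hw|^2=K^2\,w^H\Sigma w\le K^2\|\Sigma\|.$$

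In the complex model they are real linear functionals of $\tilde x$, so the same line holds with $2K$ in place of $K$. $\blacksquare$

**Remark 2.** For $n=1$ and real data, (2) is the Hanson–Wright inequality up to absolute constants. Any self-contained proof of Theorem 1 must therefore prove that inequality too. For this reason, the comparison below counts the proofs of the results that earlier arguments quote.

**Remark 3** (Related works). The proofs of Rudelson and Vershynin [6] and of Park, Wang, and Lim [8] split $B$ into its diagonal and off-diagonal parts. They use a Bernstein-type estimate for the first part, and decoupling followed by Gaussian comparison for the second. A recent short proof of Proposition 1 [9, Appendix B.2] uses decoupling, Bernstein's inequality, and the classical Hanson–Wright inequality.

Three works are closest to ours.

- Ziemann [10] gave the simplest proof of the Hanson–Wright inequality that we know. He avoids decoupling by replacing the variables with Gaussians one at a time, in the manner of Lindeberg. We take this scheme from him. He applies it to the off-diagonal part of a real quadratic form, bounds the diagonal part by a moment series, and recombines the two by the Cauchy–Schwarz inequality.
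- Skórski [11] carries the diagonal through such a replacement and obtains sharp constants. His result concerns real symmetric forms in variables whose variance equals their sub-Gaussian variance proxy. Diagonal entries are treated according to their sign, and the negative ones require a tilting lemma with a long case analysis.
- Zhivotovskiy [12, Section 2.1] replaces nets by uniform distributions on balls in the case $B=I_m$, following the PAC-Bayesian method of Catoni and coauthors. Step 1 of Appendix A is his argument, written with conditioning in place of relative entropy.

Our contribution is Lemma 1 and the proof it makes possible. The lemma replaces a dependent pair $(\xi,\eta)$ by two *independent* Gaussians $(g,h)$, even in the diagonal term. The product $\bar gh$ is already centered, and its fluctuation dominates that of $\bar\xi\eta-\mathbb E\bar\xi\eta$ whatever the phase of the coefficient.

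The table compares our proof with the shortest complete route we know in the literature, namely [1] with Proposition 1, shortened where possible by [10].

| Task | Earlier route | This paper |
|---|---|---|
| Off-diagonal terms | Laplace bound from the $\psi_2$ norm, then decoupling or replacement | Lemma 1, once per sample |
| Diagonal terms | Separate sub-exponential estimate | Included in the same step |
| Recombination | Norm bound for the off-diagonal part; Cauchy–Schwarz or a union bound | Not needed |
| Gaussian form | Diagonalization | Same (Fact 1) |
| Spectral norm | Covering bound, net approximation, union bound | One use of Jensen's inequality |
| Expectation bound | Integration of the tail | One use of Jensen's inequality |
| Complex $B$ | Reduction to Hermitian, positive semidefinite, and then real matrices | Not needed |

## IV. Covariance Matrix Estimation from Correlated Sub-Gaussian Samples

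Adding the bias of $\hat\Sigma$ to Corollary 1 recovers Theorems 3 and 4 of [1].

### A. Theoretical guarantees

**Theorem 2** (Real and complex cases). *Let $C=2^{10}$ in the real model and $C=2^{12}$ in the complex model, and let $B\in\mathbb C^{m\times m}$ be fixed. For every $\delta\ge0$, with probability at least $1-e^{-\delta}$,*

$$\|\hat\Sigma-\Sigma\|\le\left|\frac{\operatorname{tr}B}m-1\right|\|\Sigma\|+CK^2\,\frac{\sqrt{n+\delta}\,\|B\|_F+(n+\delta)\|B\|}m\,\|\Sigma\|.$$

*Moreover, $\mathbb E\|\hat\Sigma-\Sigma\|$ is at most the right-hand side with $\delta=0$.*

*Proof.* The samples are independent and centered, so

$$\mathbb E\hat\Sigma=\frac1m\sum_{k,l}B_{kl}\,\mathbb Ex_kx_l^H=\frac{\operatorname{tr}B}m\,\Sigma.$$

Both claims follow from Corollary 1 and the triangle inequality. $\blacksquare$

In particular, if $\operatorname{tr}B=m$, $\|B\|_F=O(\sqrt m)$, and $\|B\|=O(1)$, then $O(n)$ samples give any fixed relative accuracy for fixed $K$.

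### B. An example

**Example 1** (Geometrically decaying correlations). Suppose that $B_{kk}=1$ and $|B_{kl}|\le\rho^{|k-l|}$ for $k\ne l$, where $0\le\rho<1$. This covers the three patterns studied and simulated in [1].

Every absolute row or column sum of $B$ is at most $(1+\rho)/(1-\rho)$, and hence so is $\|B\|$. Summing the squared moduli row by row gives $\|B\|_F^2\le m(1+\rho^2)/(1-\rho^2)$. By Theorem 2,

$$\mathbb E\|\hat\Sigma-\Sigma\|\le CK^2\left(\sqrt{\frac{1+\rho^2}{1-\rho^2}\cdot\frac nm}+\frac{1+\rho}{1-\rho}\cdot\frac nm\right)\|\Sigma\|.$$

## V. Conclusion and Future Work

We have derived all four theorems of [1] from a scalar comparison, a Gaussian integral, and an average over the unit ball. The dependence on $n$, $m$, $\delta$, $K$, $\Sigma$, and $B$ is the same as in [1]. Theorem 1 also allows samples that are not identically distributed, and complex samples whose real and imaginary parts are dependent.

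Our constants were chosen to keep the proof short. It would be interesting to know whether sharp constants, like those of [11], can be obtained for dependent pairs by a similarly brief argument.

## Appendix A: Proof of Theorem 1

The proof rests on the following comparison.

**Lemma 1.** *Let $\xi,\eta$ be centered complex random variables, possibly dependent, with $\|\xi\|_{\psi_2},\|\eta\|_{\psi_2}\le1/8$. Let $g,h$ be independent standard complex Gaussian variables. For $a,s,t\in\mathbb C$ with $|a|\le1$, put*

$$Z=2\operatorname{Re}\big[a(\bar\xi\eta-\mathbb E\bar\xi\eta)+s\bar\xi+t\eta\big],\qquad G=2\operatorname{Re}\big[a\bar gh+s\bar g+th\big].$$

*Then $\mathbb Ee^Z\le\mathbb Ee^G$.*

*Proof.* See Appendix B. $\blacksquare$

Let $D=XBX^H-\mathbb EXBX^H$ and $p=n+\delta$. The theorem is trivial if $L=0$ or $B=0$. Otherwise, by rescaling $X$ and $B$, we may assume that

$$L=\frac18,\qquad \sqrt p\,\|B\|_F+p\|B\|=\frac p2.$$

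Then $\|B\|\le1/2$ and $\|B\|_F^2\le p/4$, and (2) reads $\|D\|\le8p$.

**1) Averaging.** Let $u,v$ be uniformly distributed in the unit ball of $\mathbb C^n$, independent of each other and of $X$. Fix $X$, and choose unit vectors $u_0,v_0$ with $u_0^HDv_0=\|D\|$.

The balls of radius $1/2$ centered at $u_0/2$ and $v_0/2$ lie in the unit ball, and each has relative volume $4^{-n}$. Conditioned on lying in these respective balls, $u$ and $v$ are independent with means $u_0/2$ and $v_0/2$. The conditional mean of $2\operatorname{Re}(u^HDv)$ is thus $\|D\|/2$, and Jensen's inequality gives

$$\mathbb E_{u,v}\,e^{2\operatorname{Re}(u^HDv)}\ge16^{-n}e^{\|D\|/2}. \tag{4}$$

**2) Replacement.** Now fix $u,v$ in the unit ball, and put $\xi_i=x_i^Hu$ and $\eta_i=x_i^Hv$. The pairs $(\xi_i,\eta_i)$ are independent, and each satisfies the assumptions of Lemma 1. Let $g,h\in\mathbb C^m$ be standard complex Gaussian vectors, independent of each other and of $X$. For $0\le k\le m$, define

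$$y^{(k)}=(g_1,\dots,g_k,\xi_{k+1},\dots,\xi_m)^T,\qquad z^{(k)}=(h_1,\dots,h_k,\eta_{k+1},\dots,\eta_m)^T,$$

$$S_k=2\operatorname{Re}\Big[(y^{(k)})^HBz^{(k)}-\sum_{i>k}B_{ii}\,\mathbb E\bar\xi_i\eta_i\Big].$$

Since $\mathbb E\bar\xi_i\eta_l=0$ for $i\ne l$, we have $S_0=2\operatorname{Re}(u^HDv)$. Also, $S_m=2\operatorname{Re}(g^HBh)$.

Fix $k\ge1$ and condition on all variables with index $i\ne k$. Then $S_{k-1}=T+Z$ and $S_k=T+G$, where the constant $T$ collects the terms not involving the index $k$. Here $Z$ and $G$ are as in Lemma 1 for the pairs $(\xi_k,\eta_k)$ and $(g_k,h_k)$, with

$$a=B_{kk},\qquad s=\sum_{i\ne k}B_{ki}\,z_i^{(k)},\qquad t=\sum_{i\ne k}\overline{y_i^{(k)}}\,B_{ik}.$$

As $|a|\le\|B\|\le1$, the lemma applies, and removing the conditioning gives $\mathbb Ee^{S_{k-1}}\le\mathbb Ee^{S_k}$. Chaining these inequalities and using Fact 1, we obtain

$$\mathbb E_X\,e^{2\operatorname{Re}(u^HDv)}\le\mathbb Ee^{2\operatorname{Re}(g^HBh)}\le e^{2\|B\|_F^2}\le e^{p/2}. \tag{5}$$

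**3) Tail bound and expectation bound.** By (4), (5), and Fubini's theorem,

$$\mathbb Ee^{\|D\|/2}\le16^ne^{p/2}\le e^{3n+p/2}\le e^{4p-\delta}.$$

Markov's inequality gives $\mathbb P(\|D\|>8p)\le e^{-\delta}$, which is (2). For $\delta=0$, Jensen's inequality gives $\mathbb E\|D\|\le8n$, which is (3). $\blacksquare$

## Appendix B: Proof of Lemma 1

Let $r=\max(|a|,|s|,|t|)$. We show that $\mathbb Ee^Z\le e^{r^2}\le\mathbb Ee^G$.

**1) Lower bound.** Integrating over $g$ with Fact 1 and then using Jensen's inequality in $h$ gives

$$\mathbb Ee^G=\mathbb E\exp\big(|ah+s|^2+2\operatorname{Re}(th)\big)\ge e^{|a|^2+|s|^2}.$$

Integrating over $h$ first gives $\mathbb Ee^G\ge e^{|a|^2+|t|^2}$ in the same way. Hence $\mathbb Ee^G\ge e^{r^2}$.

**2) Upper bound.** Put $V=|\xi|^2+|\eta|^2+\mathbb E|\xi|^2+\mathbb E|\eta|^2$. Each of these four summands $W$ satisfies $\mathbb Ee^{64W}\le2$, the first two by assumption and the last two by Jensen's inequality. Since $16V$ is the average of the four quantities $64W$, convexity gives $\mathbb Ee^{16V}\le2$.

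The inequality $2|\xi\eta|\le|\xi|^2+|\eta|^2$ yields $|Z|\le|a|V+r\sqrt{8V}$. Using first $|a|\le r$ and then $|a|\le1$, we get

$$\frac{Z^2}2\le r^2(V^2+8V)\le r^2\big(e^{8V}-1\big),\qquad |Z|\le5V+\frac{r^2}2.$$

Taylor's formula gives $e^Z\le1+Z+\frac12Z^2e^{|Z|}$. Since $\mathbb EZ=0$ and $(e^{8V}-1)e^{5V}\le e^{16V}-1$,

$$\mathbb Ee^Z\le1+r^2e^{r^2/2}\,\mathbb E\big(e^{16V}-1\big)\le1+r^2e^{r^2/2}\le e^{r^2}.$$

The last step is the inequality $r^2\le2\sinh(r^2/2)$. $\blacksquare$
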